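# On the Asymptotic Direction of Stochastic Gradient Descent near Non-Isolated Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a regular surface of minima, almost every gradient descent (GD) trajectory is known to approach its limit along a fixed or an alternating direction, provided the positive Hessian eigenvalues are distinct. We extend this theorem to stochastic gradient descent (SGD) and to momentum methods in the interpolation regime. We first show that almost every trajectory converging to a linearly stable minimizer agrees, up to an exponentially small relative error, with a typical trajectory of the linearization at its own limit. We then show that, for independent batches and every learning rate outside a countable set, the direction of SGD converges in distribution along even times and along odd times. No eigenvalue gap, commutativity or irreducibility is assumed. For irreducible Hessians, the learning-rate threshold known for GD reappears batch by batch. Almost sure convergence of the direction is impossible unless the batch Hessians share a normal eigenvector. The theorem for GD is recovered by taking a single batch.

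## 1 Introduction

Most large models are trained on minibatches. Given batch losses $f_1,\dots,f_J$, a sequence of batch indices $\xi=(\xi_k)$ and a learning rate $\eta>0$, SGD is the iteration

$$x_{k+1}=x_k-\eta\nabla f_{\xi_k}(x_k).\tag{1}$$

GD is the case $J=1$. When $x_k\to x^*$, the direction of approach is

$$d_k=\frac{x_k-x^*}{\|x_k-x^*\|}.$$

Anonymous (2026) studied GD for a $C^\infty$ loss near a surface of minima with distinct normal Hessian eigenvalues $0<\lambda_1<\dots<\lambda_m<2/\eta$, where $m>1$. For almost every nearby initialization, they proved that $d_k$ converges if $\eta(\lambda_1+\lambda_m)<2$, and that $(-1)^kd_k$ converges if $\eta(\lambda_1+\lambda_m)>2$. They left the cases of SGD and momentum open.

There are two obstacles for SGD. The batch Hessians need not commute, so there is no eigendirection to follow. Also, $x^*$ depends on the whole batch sequence. The matrices $I-\eta\nabla^2f_{\xi_k}(x^*)$ are therefore in general neither independent nor stationary, and limit theorems for random matrix products do not apply to them directly.

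This paper proves the following.

- **Linear shadowing.** The error $x_k-x^*$ is asymptotic to a solution of the linearized recursion at $x^*$. Given $x^*$, the batch sequence and the initial vector of that solution have a joint density. This holds for all stationary ergodic sampling, with or without momentum.
- **Convergence direction.** For independent batches, $d_{2k}$ and $d_{2k+1}$ converge in law. Explicit thresholds give convergence in law of $d_k$ or of $(-1)^kd_k$.
- **Momentum.** Heavy ball has a third, rotating regime, and Nesterov's method can approach the minimum set tangentially.

## 2 Related Work

For analytic gradient flows, the existence of a limiting secant is Thom's gradient conjecture, proved by Kurdyka et al. (2000). For GD near isolated minima, directional convergence was established by Chen et al. (2026) and by Bégout et al. (2026), who also obtain alignment rates under non-resonance conditions. The closest work is Anonymous (2026), which treats non-isolated minima. The series in Lemma 8.4 below is a random-matrix version of the scalar series in their proof. All these results are deterministic.

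Directional bias of stochastic methods was studied for linear problems by Wu et al. (2021) and Steinerberger (2021). For nonlinear overparameterized regression, Chemnitz and Engel (2024) showed that the sign of a Lyapunov exponent determines which regular minima lie in the support of the limit of SGD. We use their notion of stability, and Theorem 4.1 is a version of their stable case. Our subject is how the limit is approached.

Our local estimates use the Lyapunov–Perron method, in the nonuniform setting of Ruelle (1979). Limit laws for linear random walks on projective spaces and spheres were obtained under strong irreducibility by Benoist and Quint (2014) and, with proximality, by Guivarc'h and Le Page (2016). Proposition 8.6 combines the equicontinuity method of Benoist and Quint (2014) with the martingale approximation of Benoist and Quint (2016). The proof of Theorem 4.4 uses the two-point case of a principle of Rudolph (1985), that mixing lifts to weakly mixing isometric extensions.

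## 3 A Motivating Three-Dimensional Example

On $\mathbb R^3$, consider two samples and the full batch:

$$f_1=\tfrac12(ab-1)^2,\qquad f_2=\tfrac12(ac-1)^2,\qquad f_3=\tfrac12(f_1+f_2).$$

Draw them independently with probabilities $\epsilon,\epsilon,1-2\epsilon$, where $0\le\epsilon<1/2$. Their common minima form the curve $M=\{(a,1/a,1/a):a\ne0\}$. Put $R=a^2+a^{-2}$, evaluated at the limit point.

For $\epsilon=0$ the method is GD. At a stable limit, $d_k$ typically converges if $\eta R<2$, and $(-1)^kd_k$ typically converges if $\eta R>2$.

For every $\epsilon>0$, however small, both sequences diverge almost surely. Nevertheless, conditionally on a typical stable limit:

- if $\eta R<2$, then $d_k$ converges in law;
- if $\eta R>2$, then $(-1)^kd_k$ converges in law.

Section 7 derives these statements from the general theorems.

## 4 Main Theorems

Let $M\subset\mathbb R^n$ be an embedded $C^2$ submanifold of codimension $m\ge1$, with tangent spaces $T_p$, normal spaces $N_p$ and volume measure $\mathrm{vol}$. We study $x_{k+1}=F_{\xi_k}(x_k)$ under three assumptions.

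- **(A1)** The maps $F_1,\dots,F_J:\mathbb R^n\to\mathbb R^n$ are $C^2$, fix every $p\in M$, and satisfy $DF_i(p)N_p\subset N_p$.
- **(A2)** Preimages of Lebesgue null sets under each $F_i$ are null.
- **(A3)** The sequence $\xi$ is stationary and ergodic, with law $\mathbb P$. The initialization $x_0$ has a density and is independent of $\xi$.

For SGD, $F_i=\mathrm{id}-\eta\nabla f_i$. Then (A1) holds whenever $f_i\in C^3$ and every $\nabla f_i$ vanishes on $M$, because the symmetric matrix $H_i(p)=\nabla^2f_i(p)$ annihilates $T_p$. We write $\lambda^i_1\le\dots\le\lambda^i_m$ for its eigenvalues on $N_p$. Momentum methods are put in this form in Section 5.

Set

$$A_i(p)=DF_i(p)|_{N_p},\qquad \Phi_k(\xi,p)=A_{\xi_{k-1}}(p)\cdots A_{\xi_0}(p),\qquad \chi(p)=\inf_{k\ge1}\tfrac1k\mathbb E\log\|\Phi_k(\xi,p)\|.$$

Thus $\chi$ is the top Lyapunov exponent, and it is upper semicontinuous. Let $\chi'(p)$ be the largest Lyapunov exponent strictly below $\chi(p)$, or $-\infty$ if there is none. Define

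$$M_s=\{p\in M:-\infty<\chi(p)<0\},\qquad \mathcal E=\{x_k\text{ converges to some }x^*\in M_s\}.$$

For GD, $\chi(p)<0$ means $0<\lambda_1\le\lambda_m<2/\eta$. A statement holds for *typical* $p$ if it holds almost everywhere for the law of $x^*$ on $\mathcal E$. We write $\mathbb P_p$ for the conditional probability given $\mathcal E$ and $x^*=p$. Finally, $g\cdot w$ denotes $gw/\|gw\|$.

**Theorem 4.1 (Trapping).** *Let $\chi(p)<0$ and let $O$ be a neighborhood of $p$. For almost every $\xi$, all trajectories starting close enough to $p$ stay in $O$ and converge exponentially to a point of $M\cap O$ at which $\chi<0$.*

**Theorem 4.2 (Linear shadowing).** *After adjoining an independent Gaussian vector to the probability space, there is a random vector $w\in N_{x^*}$ such that, almost surely on $\mathcal E$,*

$$\lim_k\tfrac1k\log\|\Phi_k(\xi,x^*)w\|=\chi(x^*),$$

$$\limsup_k\tfrac1k\log\|x_k-x^*-\Phi_k(\xi,x^*)w\|\le\max\{\chi'(x^*),2\chi(x^*)\}<\chi(x^*).$$

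*Moreover, the law of $(\xi,x^*,w)$ on $\mathcal E$ is absolutely continuous with respect to $\mathbb P(d\xi)\,\mathrm{vol}(dp)\,\mathrm{Leb}_{N_p}(dw)$.*

In particular, $\chi(x^*)$ is the exact convergence rate, and $d_k-\Phi_k(\xi,x^*)\cdot w\to0$ exponentially fast.

**Theorem 4.3 (Convergence direction).** *Consider SGD with i.i.d. batches, each of positive probability. For typical $p$ at which all $A_i(p)$ are invertible, the following hold under $\mathbb P_p$.*

*(a) Both $d_{2k}$ and $d_{2k+1}$ converge in law. Also, $(\log\|x_k-p\|-k\chi(p))/\sqrt k$ converges in law to the largest coordinate of a centered, possibly degenerate, Gaussian vector.*

*(b) Suppose that the $H_i(p)$ have no common invariant subspace in $N_p$ except $0$ and $N_p$.*

- *If $\eta(\lambda_1^i+\lambda_m^i)<2$ for some $i$, then $d_k$ converges in law.*
- *If $\eta(\lambda_1^i+\lambda_m^i)>2$ for some $i$, then $(-1)^kd_k$ converges in law.*

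*Without the assumption on subspaces, the first conclusion holds if $\eta\lambda_m^i<1$ for some $i$, and the second holds if $\eta\lambda_1^i>1$ for some $i$.*

*(c) If the $H_i(p)$ have no common eigenvector in $N_p$, then $d_{2k}$ diverges almost surely.*

**Theorem 4.4 (Dependent batches and momentum).** *Assume (A1)–(A3), with $\xi$ mixing. Let $p$ be typical, with all $A_i(p)$ invertible and $\chi(p)$ of multiplicity one. Then $d_k$ or $(-1)^kd_k$ converges in law under $\mathbb P_p$. The limit law of the line $\mathbb Rd_k$ does not depend on the density of $x_0$.*

For SGD, both (A2) and invertibility at typical points are automatic for all but countably many $\eta$. Indeed, each $x$ belongs to at most $Jn$ of the sets $\Sigma_\eta=\{x:\prod_i\det(I-\eta\nabla^2f_i(x))=0\}$. Hence only countably many $\Sigma_\eta$ have positive Lebesgue measure or positive volume in $M$. For the other $\eta$, the inverse function theorem gives (A2), and Theorem 4.2 gives $x^*\notin\Sigma_\eta$ almost surely on $\mathcal E$.

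Stability is automatic at classical learning rates. In the setting of Theorem 4.3, suppose that $0\preceq H_i(p)\prec(2/\eta)I$ and that $\sum_iH_i(p)$ is positive definite on $N_p$. Then $\|A_i\|\le1$, and $\|A_iv\|=\|v\|$ forces $H_iv=0$. Hence $\|A_J\cdots A_1\|<1$ and $\chi(p)<0$.

## 5 Consequences for GD and Momentum

For a single batch, let $\lambda_1\le\dots\le\lambda_m$ be the normal Hessian eigenvalues at $x^*$, with orthonormal eigenvectors $\varphi_j$.

**Corollary 5.1 (GD).** *Let $f\in C^3$ have vanishing gradient on $M$, and assume (A2). For almost every $x_0$ whose trajectory converges to a point $x^*\in M$ with $\rho:=\max_j|1-\eta\lambda_j|\in(0,1)$, there is $\tilde\rho<\rho$ such that*

$$x_k-x^*=\rho^k\big(w_++(-1)^kw_-\big)+O(\tilde\rho^{\,k}).$$

*Here $w_\pm\in\ker(A(x^*)\mp\rho I)$ is nonzero whenever that kernel is nonzero.*

So $d_k$ converges if $\eta(\lambda_1+\lambda_m)<2$, and $(-1)^kd_k$ converges if $\eta(\lambda_1+\lambda_m)>2$. Together with Theorem 4.1, this contains the convergence-direction theorem of Anonymous (2026), whose hypotheses force $\rho>0$ and persist at nearby minima. At the threshold, the even and odd limits are neither equal nor opposite. The period two in Theorem 4.3(a) is therefore necessary.

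For momentum $0<\beta<1$, put $y_k=x_k-x_{k-1}$ and consider

$$y_{k+1}=\beta y_k-\eta\nabla f_{\xi_k}(x_k+\alpha y_k).$$

This is heavy ball for $\alpha=0$ and Nesterov's method for $\alpha=\beta$. The variable $s_k=x_k+\frac\beta{1-\beta}y_k$ satisfies $s_{k+1}=s_k-\frac\eta{1-\beta}\nabla f_{\xi_k}(x_k+\alpha y_k)$. Since $H_i(p)$ has range in $N_p$, the update of $(s_k,y_k)$ satisfies (A1) for the manifold $M\times\{0\}$.

For heavy ball the update is a diffeomorphism, so (A2) holds. For Nesterov's method it equals $\mathrm{id}\times(\mathrm{id}-\eta\nabla f_i)$ up to linear isomorphisms, so (A2) follows from (A2) for SGD. Theorems 4.1, 4.2 and 4.4 thus apply to the state $(s_k,y_k)$.

**Corollary 5.2 (Momentum).** *Let $J=1$ and assume (A2). For almost every $(x_0,x_{-1})$ such that $x_k\to x^*\in M$, the following hold.*

*(a) For heavy ball, put $b_j=1+\beta-\eta\lambda_j$ and $b=\max_j|b_j|$. If $2\sqrt\beta<b<1+\beta$, then $d_k$ converges when $\eta(\lambda_1+\lambda_m)<2(1+\beta)$, and $(-1)^kd_k$ converges when $\eta(\lambda_1+\lambda_m)>2(1+\beta)$.*

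*(b) For heavy ball with $b<2\sqrt\beta$, neither sequence converges. Instead,*

$$\beta^{-k/2}(x_k-x^*)=\sum_jc_j\cos(k\vartheta_j+\delta_j)\varphi_j+o(1),\qquad c_j\neq0,\quad 2\sqrt\beta\cos\vartheta_j=b_j.$$

*(c) For Nesterov's method, if $m<n$ and $-\frac{\beta}{2+\beta}<1-\eta\lambda_j<\beta$ for all $j$, then $d_k$ converges to a vector tangent to $M$.*

## 6 Conclusion

The convergence direction of GD near non-isolated minima survives minibatch noise as a limit in distribution, and in general not as an almost sure limit. Three questions are not settled here.

- What happens at limits with $\chi\ge0$, where our contraction estimates fail?
- Do the momentum results hold for almost every $x_0$ with zero initial velocity? They are proved here for almost every pair $(x_0,x_{-1})$.
- How fast is the convergence in law?

# Appendix

Section 7 treats the example and Section 8 proves the general results. The cited theorems (T1)–(T4) are stated in Section 8.9.

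## 7 Proof of the Motivating Example

At $p=(a,1/a,1/a)$, the normal plane is spanned by $g_1=(1/a,a,0)$ and $g_2=(1/a,0,a)$. We have $H_1=g_1g_1^\top$, $H_2=g_2g_2^\top$ and $H_3=(H_1+H_2)/2$. Their normal eigenvalues are $\{0,R\}$, $\{0,R\}$ and $\{(R\pm a^{-2})/2\}$. Each pair sums to $R$.

The vectors $g_1,g_2$ are neither parallel nor orthogonal, so $H_1$ and $H_2$ have no common invariant line in $N_p$. Each $\det DF_i$ is a polynomial with finitely many zeros on $M$. This gives (A2) and invertibility at typical points. Corollary 5.1 and Theorem 4.3(b),(c) now give the claims.

Both regimes contain stable points. The bound $\chi\le\mathbb E\log\|A_{\xi_0}\|$ gives $\chi<0$ when $\eta R<2$. For small $\epsilon$, it also gives $\chi<0$ when $\eta R>2$ and $\eta(R+a^{-2})<4$. ∎

## 8 Proof of the General Theorems

Let $\theta$ denote the shift on batch sequences. Constants $C$ may change from line to line and may depend on $\xi$ and on the base point. They do not depend on the times $j,k,T$ unless a subscript says so.

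### 8.1 A Uniform Growth Estimate

**Lemma 8.1.** *Let $g_k(\xi)\in[-\infty,\infty)$ be measurable, with $g_0=0$, $g_1$ bounded above, and $g_{j+k}\le g_j+g_k\circ\theta^j$. Suppose $\inf_k\mathbb Eg_k/k<\gamma$. Then almost surely, for each $\varepsilon>0$ there is $C$ such that*

$$g_{k-j}(\theta^j\xi)\le\gamma(k-j)+\varepsilon j+C\qquad(0\le j\le k).$$

*Proof.* By truncating from below, choose $L$ and a bounded function $h\ge g_L/L$ with $c=\mathbb Eh<\gamma$. For each residue modulo $L$, divide $[j,k)$ into blocks of length $L$ starting at that residue, together with at most $2L$ single steps. Subadditivity and averaging over the residues give

$$g_{k-j}(\theta^j\xi)\le\sum_{i=j}^{k-1}h(\theta^i\xi)+C.$$

By Birkhoff's theorem, for every $\varepsilon'>0$ the sum is at most $c(k-j)+\varepsilon'(k+j)+C$. Take $\varepsilon'\le\min\{\gamma-c,\varepsilon/2\}$. ∎

### 8.2 Local Coordinates and Proof of Theorem 4.1

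Fix $p_0\in M$ and $\gamma$ with $\chi(p_0)<2\gamma<0$. Write $M$ locally as the graph of a $C^2$ map $h:T_{p_0}\to N_{p_0}$, and use the coordinates $x=p_0+u+h(u)+v$. Then

$$F_i(u,v)=(u+b_i(u,v),\,a_i(u,v)),\qquad a_i(u,0)=0,\quad b_i(u,0)=0,\quad\partial_va_i(0,0)=A_i(p_0).$$

Call matrices $B_j$ *admissible* if $\|B_j-A_{\xi_j}(p_0)\|\le\delta$. The maximum of $\log\|B_{k-1}\cdots B_0\|$ over admissible matrices is subadditive, and it decreases to $\log\|\Phi_k(\xi,p_0)\|$ as $\delta\downarrow0$. For small $\delta$, Lemma 8.1 therefore shows that almost surely all admissible products satisfy

$$\|B_{k-1}\cdots B_j\|\le Ce^{2\gamma(k-j)-\gamma j/2}.\tag{2}$$

Choose a box $Q=\{\|u\|<r,\|v\|<r\}$ so small that $\chi<0$ on $M\cap Q$ and, on $Q$,

$$\|\partial_va_i-A_i(p_0)\|\le\delta,\qquad\|\partial_vb_i\|\le C,\qquad\|\partial_ua_i\|+\|\partial_ub_i\|\le C\|v\|.\tag{3}$$

While a trajectory is in $Q$, we have $v_{k+1}=B_kv_k$ with $B_k$ admissible, and $\|u_{k+1}-u_k\|\le C\|v_k\|$. Hence

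$$\|v_k\|\le Ce^{2\gamma k}\|v_0\|,\qquad\|u_k-u_0\|\le C\|v_0\|.$$

By induction, a trajectory starting close enough to $p_0$ stays in any prescribed smaller box. Its increments decay exponentially, so it converges exponentially to a point with $v=0$. This proves Theorem 4.1. ∎

The same argument, started at a late time, gives $\|x_k-x^*\|=O(e^{2\gamma k})$ for every trajectory converging to a point of $M\cap Q$.

Fix $\xi$ satisfying (2). Let $X_T$ be the set of points $x_T$ whose trajectory from time $T$ onward stays in $Q$, satisfies $\|v_k\|\le e^{\gamma k}$, and converges to some $(u^*,0)\in Q$. Every trajectory converging to a point of $M\cap Q$ has $x_T\in X_T$ for all large $T$.

**Lemma 8.2.** *For all large $T$, the map $\Theta_T(x_T)=(u^*,v_T)$ is injective on $X_T$ and has a Lipschitz inverse.*

*Proof.* Let $\Delta$ denote the difference between two such trajectories, and put $S=\sup_{k\ge T}\|\Delta u_k\|<\infty$. Integrating (3) along the segment between them gives admissible $B_k$ with

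$$\|\Delta v_{k+1}-B_k\Delta v_k\|\le Ce^{\gamma k}S,\qquad\|\Delta u_{k+1}-\Delta u_k\|\le C(\|\Delta v_k\|+e^{\gamma k}S).$$

Variation of constants and (2) yield

$$\sum_{k\ge T}\|\Delta v_k\|\le Ce^{-\gamma T/2}\|\Delta v_T\|+Ce^{\gamma T/2}S.$$

Summing the increments of $\Delta u_k$ from $k$ to infinity, we obtain

$$S\le\|\Delta u^*\|+Ce^{-\gamma T/2}\|\Delta v_T\|+Ce^{\gamma T/2}S.$$

For large $T$ the last term is at most $S/2$. Since $\|\Delta u_T\|\le S$, the lemma follows. ∎

### 8.3 Estimates for the Linearized Dynamics

Fix $p\in M_s$, and let $V(\xi)\subset N_p$ be the subspace in (T1). Put $V_k=V(\theta^k\xi)$. Let $P_k$ be the orthogonal projection of $N_p$ onto $V_k^\perp$, and let $P_k'=I-P_k$. In this subsection and the next, write $\mathsf A_k=A_{\xi_k}(p)$ and $\Phi_{k,j}=\mathsf A_{k-1}\cdots\mathsf A_j$.

The growth rates in (T1) show that $V_k$ is the preimage of $V_{k+1}$ under $\mathsf A_k$. All the $V_k$ have the same dimension. Therefore

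$$\Psi_k=P_k\Phi_k|_{V_0^\perp}:V_0^\perp\to V_k^\perp$$

is invertible, even if the $\mathsf A_k$ are not, and $\Psi_{k+1}=P_{k+1}\mathsf A_k\Psi_k$.

**Lemma 8.3.** *Almost surely, for every $\varepsilon>0$ and every real $\chi''>\chi'$, there is $C$ such that for $0\le j\le k$,*

$$\|\Phi_{k,j}\|\le Ce^{(\chi+\varepsilon)(k-j)+\varepsilon j},\qquad\|\Phi_{k,j}|_{V_j}\|\le Ce^{\chi''(k-j)+\varepsilon j},\qquad\|\Psi_k^{-1}\|\le Ce^{(-\chi+\varepsilon)k}.\tag{4}$$

*Proof.* The first two bounds follow from Lemma 8.1 and (T1), applied to $\log\|\Phi_k\|$ and $\log\|\Phi_k|_{V_0}\|$.

For the third, choose $\chi''$ and $\varepsilon$ with $\chi''+3\varepsilon<\chi$. For a unit vector $w\in V_0^\perp$, write

$$\Phi_{2k}w=\Phi_{2k,k}\Psi_kw+\Phi_{2k,k}P_k'\Phi_kw.$$

For large $k$, uniformly in $w$, (T1) and the first two bounds give

$$e^{(2\chi-\varepsilon)k}\le Ce^{(\chi+2\varepsilon)k}\|\Psi_kw\|+Ce^{(\chi+\chi''+2\varepsilon)k}.$$

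The last term is negligible compared with the left side. Thus $\|\Psi_kw\|\ge C^{-1}e^{(\chi-3\varepsilon)k}$, and $\varepsilon$ is arbitrarily small. ∎

Call $(\xi,p)$ *regular* if the one-sided conclusions of (T1) hold at every $\theta^k\xi$ and the conclusions of Lemma 8.3 hold. This is a Borel condition, and $V_k$ is a Borel function of $(\xi,p)$. By Fubini's theorem, for almost every $\xi$ the pair $(\xi,p)$ is regular for vol-almost every $p\in M_s$.

### 8.4 Trajectories with a Prescribed Limit

Fix a regular pair $(\xi,p)$. For a sequence $z$, put $\mathrm{ex}(z)=\limsup_k\frac1k\log\|z_k\|$. If $z_{k+1}=\mathsf A_kz_k+r_k$, then variation of constants and (4) give

$$\mathrm{ex}(z)\le\max\{\chi,\mathrm{ex}(r)\}.\tag{5}$$

If also $z_k\in V_k$ for all $k$, then $r_k\in V_{k+1}$, and (5) holds with $\chi'$ in place of $\chi$.

Consider a trajectory, started at any time, that converges exponentially to $p$. Write $e_k=x_k-p=t_k+z_k$ with $t_k\in T_p$ and $z_k\in N_p$. By (A1), once $\|e_k\|\le1$,

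$$t_{k+1}=t_k+r_k',\qquad z_{k+1}=\mathsf A_kz_k+r_k,\qquad\|r_k\|+\|r_k'\|\le C\|e_k\|^2.\tag{6}$$

For two such trajectories,

$$\|\Delta r_k\|+\|\Delta r_k'\|\le C\max\{\|e_k\|,\|\tilde e_k\|\}\,\|\Delta e_k\|.\tag{7}$$

**Lemma 8.4.** *We have $\mathrm{ex}(e)\le\chi$. The limit $w^\circ=\lim_k\Psi_k^{-1}P_kz_k\in V_0^\perp$ exists, and*

$$\mathrm{ex}(e_k-\Phi_kw^\circ)\le\max\{\chi',2\chi\}.$$

*Proof.* Since $t_k=-\sum_{j\ge k}r_j'$, equations (5) and (6) give $\mathrm{ex}(e)\le\max\{\chi,2\,\mathrm{ex}(e)\}$. As $\mathrm{ex}(e)<0$, it follows that $\mathrm{ex}(e)\le\chi$. Hence $r$ and $t$ have exponent at most $2\chi$.

The vectors $w_k=\Psi_k^{-1}P_kz_k$ satisfy

$$w_{k+1}-w_k=\Psi_{k+1}^{-1}P_{k+1}r_k.\tag{8}$$

By (4), these increments have exponent at most $\chi<0$. So $w^\circ$ exists and $\mathrm{ex}(w_k-w^\circ)\le\chi$.

Put $q_k=z_k-\Phi_kw^\circ$. Then $P_kq_k=\Psi_k(w_k-w^\circ)$ has exponent at most $2\chi$. The other component satisfies

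$$P'_{k+1}q_{k+1}=\mathsf A_kP_k'q_k+P'_{k+1}(\mathsf A_kP_kq_k+r_k).$$

The version of (5) for sequences in $V_k$ bounds its exponent by $\max\{\chi',2\chi\}$. ∎

**Lemma 8.5.** *There is $T(\xi,p)$ with the following property. If $T\ge T(\xi,p)$, then any two trajectories started at time $T$ and satisfying $\|e_k\|\le e^{4\chi k/5}$ for all $k\ge T$ obey*

$$\|\Delta e_T\|\le C_T\big(\|\Delta w^\circ\|+\|P_T'\Delta z_T\|\big).$$

*Proof.* Use (4) with $\varepsilon=-\chi/5$, so that $\chi+\varepsilon=-4\varepsilon$. Put $S=\sup_{k\ge T}e^{4\varepsilon(k-T)}\|\Delta e_k\|$, which is finite. By (7),

$$\|\Delta r_j\|+\|\Delta r_j'\|\le Ce^{-4\varepsilon j}e^{-4\varepsilon(j-T)}S.$$

Solving for $\Delta z_k$ forward from $T$, and for $\Delta t_k$ backward from infinity, gives

$$e^{4\varepsilon(k-T)}\|\Delta z_k\|\le Ce^{\varepsilon T}\|\Delta z_T\|+Ce^{-3\varepsilon T}S,\qquad e^{4\varepsilon(k-T)}\|\Delta t_k\|\le Ce^{-4\varepsilon T}S.$$

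Thus $S\le Ce^{\varepsilon T}\|\Delta z_T\|$ for large $T$. Summing (8) now yields

$$\|\Psi_T\Delta w^\circ-P_T\Delta z_T\|\le Ce^{-4\varepsilon T}\sum_{j\ge T}e^{6\varepsilon j}e^{-4\varepsilon j}e^{-4\varepsilon(j-T)}S\le Ce^{-\varepsilon T}\|\Delta z_T\|.$$

For large $T$ this is at most $\|\Delta z_T\|/2$. Therefore

$$\|\Delta z_T\|\le2\|\Psi_T\Delta w^\circ\|+2\|P_T'\Delta z_T\|.$$

Since $\|\Delta e_T\|\le S$, the lemma follows. ∎

### 8.5 Proof of Theorem 4.2

Cover $\{\chi<0\}$ by countably many boxes $Q$. Let $Z$ be a Borel set of triples $(\xi,p,w^\circ)$ that is null for $\mathbb P(d\xi)\,\mathrm{vol}(dp)\,\mathrm{Leb}_{V_0^\perp}(dw^\circ)$.

Almost every $\xi$ has the following two properties. The bound (2) holds in every box. There is a Borel vol-null set $M_0$ such that, for $p\in M_s\setminus M_0$, the pair $(\xi,p)$ is regular and the section $Z_{\xi,p}$ is null in $V_0^\perp$. Fix such a $\xi$. We repeatedly use that a Lipschitz map between subsets of Euclidean spaces of equal dimension sends null sets to null sets.

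*Limits in $M_0$.* By Lemma 8.2, for large $T$ the points of $X_T$ with limit in $M_0$ form a null set. Take preimages under $F_{\xi_{T-1}}\circ\dots\circ F_{\xi_0}$, and then the union over boxes and times. By (A2), the initializations converging to a point of $M_0\cap M_s$ form a null set.

*Limits outside $M_0$.* Fix a box, and a time $T$ for which Lemma 8.2 holds. Let $Y_T$ consist of the points of $X_T$ whose limit $p$ lies in $M_s\setminus M_0$, for which $w^\circ\in Z_{\xi,p}$, and for which $\|x_k-p\|\le e^{4\chi(p)k/5}$ for all $k\ge T$. The set $\Theta_T(Y_T)$ is Borel, being an injective Borel image of a Borel set.

Let $Y_T'\subset Y_T$ consist of those points for which the section of $\Theta_T(Y_T)$ over their limit $u^*$ is null in $\mathbb R^m$. By Tonelli's theorem, $\Theta_T(Y_T')$ is null. By Lemma 8.2, so is $Y_T'$.

Suppose $T\ge T(\xi,p)$. By Lemma 8.5, the points of $Y_T$ with limit $p$ form a Lipschitz image of a subset of $Z_{\xi,p}\times V_T$. The latter is null in the $m$-dimensional space $V_0^\perp\times V_T$. Hence the $v_T$-coordinates of these points form a null set, and all these points belong to $Y_T'$.

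Now take any trajectory with limit $p\in M_s\setminus M_0$ and $w^\circ\in Z_{\xi,p}$. By Lemma 8.4, it has $x_T\in Y_T$ for some box and all large $T$. So it has $x_T\in Y_T'$ for all large $T$. By (A2), the initializations of such trajectories form a null set.

*Conclusion.* Since $x_0$ has a density and is independent of $\xi$, almost surely on $\mathcal E$ the pair $(\xi,x^*)$ is regular and $(\xi,x^*,w^\circ)\notin Z$. Thus this triple has an absolutely continuous law. In particular, $w^\circ\ne0$ almost surely.

Let $w$ be the sum of $w^\circ$ and the projection onto $V_0$ of an independent standard Gaussian vector in $\mathbb R^n$. Then $(\xi,x^*,w)$ has the asserted absolute continuity. Since $w\notin V_0$ and $w-w^\circ\in V_0$, the two estimates follow from (T1) and Lemma 8.4. ∎

### 8.6 The Limit Law of the Linear Model

We say that $Y_k\to Y$ *in the sense of Rényi* if $\mathbb E[\zeta\phi(Y_k)]\to\mathbb E\zeta\;\mathbb E\phi(Y)$ for every integrable $\zeta$ and every bounded continuous $\phi$. The symbol $O_P(1)$ denotes a tight sequence.

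**Proposition 8.6.** *Let $g_1,g_2,\dots$ be i.i.d. in $GL_m(\mathbb R)$, with finite support $\mathcal G$ closed under transposition. Put $S_k=g_k\cdots g_1$, with top exponent $\chi$. Assume:*

*(F) Every nonempty closed $\mathcal G$-invariant subset of the unit sphere contains a point $y$ with $g\cdot y=y$ for some $g\in\mathcal G$.*

*Then $S_k\cdot w$ converges in law for every $w\ne0$. For almost every $w$, the sequence $(\log\|S_kw\|-k\chi)/\sqrt k$ converges in the sense of Rényi to the largest coordinate of a centered Gaussian vector whose law does not depend on $w$.*

*Proof.* **Step 1: decomposition.** Let $\Gamma$ be the semigroup generated by $\mathcal G$. Its Zariski closure $G$ is a group, whose Zariski identity component $G^0$ is normal and has finite index. Both groups are closed under transposition. Hence $\mathbb R^m=\bigoplus_aE_a$ is an orthogonal sum of $G^0$-irreducible subspaces.

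The semigroup $\Gamma$ meets every coset of $G^0$, and $\Gamma\cap G^0$ is Zariski dense in $G^0$. As $G^0$ is Zariski connected, $\Gamma\cap G^0$ acts strongly irreducibly on each $E_a$.

Let $0=\tau_0<\tau_1<\cdots$ be the times at which $S_k\in G^0$, and put $h_j=S_{\tau_j}S_{\tau_{j-1}}^{-1}$. The pairs $(h_j,\tau_j-\tau_{j-1})$ are i.i.d., and the possible values of $h_1$ generate $\Gamma\cap G^0$. Put $j(k)=\max\{j:\tau_j\le k\}$. Since $S_kG^0$ is a random walk on a finite group, $\tau_1$ has an exponential moment and $k-\tau_{j(k)}=O_P(1)$.

**Step 2: growth of the components.** Apply (T2)(ii) on $E_a$ to obtain a representation $\pi_a$ and an integer $r_a$. Apply (T2)(iii) to $\pi_a$ to obtain $\kappa_a$ and $\psi_a$.

The $h_j$ act on the product of the projective spaces of the $\pi_a$. This product is compact, so it carries an ergodic stationary measure. Let $(\ell_{j,a})_a$ be the corresponding stationary chain, with initial state independent of the $g_k$. Represent lines by unit vectors, put $\chi_a=\kappa_a/(r_a\mathbb E\tau_1)$, and define

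$$D_{j,a}=\frac{\log\|\pi_a(h_j)\ell_{j-1,a}\|+\psi_a(\ell_{j,a})-\psi_a(\ell_{j-1,a})}{r_a}-\chi_a(\tau_j-\tau_{j-1}).$$

The vectors $D_j$ are stationary, ergodic, square-integrable martingale differences. Let $L_j=D_1+\dots+D_j$. By (T2)(i) and (ii), the sequence $\log\|S_{\tau_j}|_{E_a}\|-\chi_a\tau_j-L_{j,a}$ is almost surely bounded.

Say that $a\sim b$ if $\chi_a=\chi_b$ and $D_{1,a}=D_{1,b}$ almost surely. For each class $c$, let $U_c=\bigoplus_{a\in c}E_a$. Using (T2)(i) on each $E_a$, and the tightness of $k-\tau_{j(k)}$, we obtain for every nonzero $y\in U_c$

$$\log\|S_ky\|=\log\|S_k|_{U_c}\|+O_P(1)=\chi_ck+L_{j(k),c}+O_P(1).\tag{9}$$

Since $j(k)/k\to1/\mathbb E\tau_1$, Doob's inequality shows that $(L_{j(k)}-L_{\lfloor k/\mathbb E\tau_1\rfloor})/\sqrt k\to0$ in probability. By (T3), $L_{j(k)}/\sqrt k$ converges in the sense of Rényi to a centered Gaussian vector $W$, with

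$$\mathrm{Var}(W_c-W_{c'})=\mathbb E(D_{1,c}-D_{1,c'})^2/\mathbb E\tau_1.$$

This variance is positive whenever $c\ne c'$ and $\chi_c=\chi_{c'}$.

**Step 3: the dominant component.** Write $w=\sum_cw_c$ with $w_c\in U_c$. The splitting $\bigoplus_cS_kU_c$ takes only finitely many values, so $\|S_kw\|$ is comparable to $\max_c\|S_kw_c\|$. When all $w_c\ne0$, (9) proves the second assertion, with limit $\max\{W_c:\chi_c=\chi\}$.

For general $w$, discard the classes with $w_c=0$, and let $c_k$ be the first class maximizing $\|S_kw_c\|$. By Step 2, the absolute difference between any two of the quantities $\log\|S_kw_c\|$ tends to infinity in probability. These quantities have bounded increments. Consequently,

$$S_k\cdot w-S_k\cdot w_{c_k}\to0\ \text{ in probability},\qquad\mathbb P(c_{k+l}\ne c_k)\to0\ \text{ for fixed }l.\tag{10}$$

Rényi convergence and the absence of ties also give constants $\omega_c$ such that

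$$\mathbb E[\zeta\mathbf 1_{\{c_k=c\}}]\to\omega_c\,\mathbb E\zeta\quad\text{for every integrable }\zeta.\tag{11}$$

**Step 4: the direction within a class.** Fix $c$. Let $X$ be the union of the unit spheres of the finitely many subspaces $gU_c$, $g\in\Gamma$. On $C(X;\mathbb C)$, define $\mathcal P\phi(y)=\mathbb E\phi(g_1\cdot y)$.

Let $y\in X\cap gU_c$. Conditioning (9) on an event $\{S_l=g\}$ of positive probability shows that $\|S_k|_{gU_c}\|/\|S_ky\|$ is tight. For a unit vector $y'\in gU_c$,

$$\|S_k\cdot y-S_k\cdot y'\|\le2\,\frac{\|S_k|_{gU_c}\|}{\|S_ky\|}\,\|y-y'\|.$$

Every point of $X$ close enough to $y$ lies in one of the subspaces $gU_c$ that contain $y$. So $\{\mathcal P^k\phi\}$ is equicontinuous at every point, and hence relatively compact.

Suppose $\mathcal P\phi=\lambda\phi$ with $|\lambda|=1$ and $\phi\ne0$. At a point $y$ maximizing $|\phi|$, equality in the triangle inequality forces $\phi(g\cdot y)=\lambda\phi(y)$ for all $g\in\mathcal G$. The maximizers therefore form a closed invariant set, and (F) gives $\lambda=1$. By (T4), for every continuous $\phi$ the sequence $\mathcal P^k\phi$ converges uniformly to some $\phi^*$ with $\mathcal P\phi^*=\phi^*$.

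**Step 5: conclusion.** Let $\phi$ be continuous on the sphere, and put $y_k=S_k\cdot w_c$. The bounded martingale $\phi^*(y_k)$ converges almost surely to some $\zeta$. For fixed $l$, (10) and the Markov property give

$$\mathbb E[\mathbf 1_{\{c_{k+l}=c\}}\phi(y_{k+l})]=\mathbb E[\mathbf 1_{\{c_k=c\}}\mathcal P^l\phi(y_k)]+o(1).$$

By (11), the right side is within $\|\mathcal P^l\phi-\phi^*\|_\infty+o(1)$ of $\omega_c\mathbb E\zeta$. Letting $l\to\infty$ shows that $\mathbb E[\mathbf 1_{\{c_k=c\}}\phi(y_k)]$ converges. Summing over $c$ and using (10), we find that $\mathbb E\phi(S_k\cdot w)$ converges. ∎

### 8.7 Proof of Theorems 4.3 and 4.4

Fix a typical $p$. By Theorem 4.2, under $\mathbb P_p$ the pair $(\xi,w)$ has a density $\varrho$ with respect to $\mathbb P\otimes\mathrm{Leb}_{N_p}$. Moreover, almost surely,

$$d_k-\Phi_k\cdot w\to0,\qquad\log\|x_k-p\|-\log\|\Phi_kw\|\to0.\tag{12}$$

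*Proof of Theorem 4.3(a).* Apply Proposition 8.6 to $g_k=A_{\xi_{2k-1}}A_{\xi_{2k-2}}$. The support is closed under transposition because $(A_iA_j)^\top=A_jA_i$. It contains the positive definite matrix $g=A_1^2$. For every unit vector $y$, the sequence $g^j\cdot y$ converges to a fixed point of $g$, so (F) holds.

Fix $w\ne0$ and a continuous $\phi$. Suppose $\zeta$ depends on finitely many batches. Condition on an even number $2l$ of initial batches that includes them, and apply the proposition to the starting vector $\Phi_{2l}w$. This shows that $\mathbb E[\zeta\,\phi(\Phi_{2k}\cdot w)]$ converges. By approximation in $L^1$, the same holds for $\zeta=\varrho(\cdot,w)$, for almost every $w$.

Dominated convergence in $w$ and (12) show that $d_{2k}$ converges in law. Conditioning on an odd number of batches treats $d_{2k+1}$.

The statement on $\log\|x_k-p\|$ follows from Rényi convergence with $\zeta=\varrho(\cdot,w)$, integration in $w$, and (12). Odd times are covered because $\log\|\Phi_kw\|$ has bounded increments. ∎

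*Proof of Theorem 4.3(b).* We use the same argument with $g_k=A_{\xi_{k-1}}$, so only (F) needs checking. If $\eta\lambda_m^i<1$, then $A_i$ is positive definite and (F) holds as before.

Suppose instead that the Hessians act irreducibly and $\eta(\lambda_1^i+\lambda_m^i)<2$. Then $\|A_i\|$ is an eigenvalue of $A_i$ and $-\|A_i\|$ is not. A nonempty closed invariant subset of the sphere spans $N_p$. It therefore contains a vector $y$ that is not orthogonal to the top eigenspace of $A_i$. The sequence $A_i^j\cdot y$ converges to a fixed point of $A_i$ in that set, which proves (F).

The alternating statements follow by taking $g_k=-A_{\xi_{k-1}}$. ∎

*Proof of Theorem 4.3(c).* Almost surely under $\mathbb P$, and hence under $\mathbb P_p$, every pair $(i,j)$ occurs infinitely often as $(\xi_{2k},\xi_{2k+1})$. If $d_{2k}\to d$, then (12) gives $d\in N_p$ and $(A_jA_i)\cdot d=d$ for all $i,j$.

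Thus $d'=A_i\cdot d=A_1^{-1}\cdot d$ does not depend on $i$, and $A_i\cdot d'=d$. Write $A_id=c_id'$ and $A_id'=c_i'd$. Symmetry gives $c_i=\langle A_id,d'\rangle=\langle d,A_id'\rangle=c_i'$. Hence $A_i(d\pm d')=\pm c_i(d\pm d')$ for all $i$. At least one of $d\pm d'$ is nonzero, and it is a common eigenvector. ∎

*Proof of Theorem 4.4.* Extend $\xi$ to a two-sided stationary sequence, which is still mixing. By (T1), there are a measurable unit vector $e(\xi)\notin V(\xi)$ and a sign $\sigma(\xi)$ such that $A_{\xi_0}\cdot e(\xi)=\sigma(\xi)e(\theta\xi)$. For almost every $(\xi,w)$, there is then a sign $s(\xi,w)$ with

$$\Phi_k\cdot w=s(\xi,w)\,\sigma(\xi)\cdots\sigma(\theta^{k-1}\xi)\,e(\theta^k\xi)+o(1).\tag{13}$$

For even continuous $\phi$, (12), (13) and mixing give $\mathbb E_p\phi(d_k)\to\mathbb E\phi(e)$. This proves the statement about lines.

For odd continuous $\phi$, introduce the unitary operator $Ug=\sigma\,(g\circ\theta)$ on $L^2(\mathbb P;\mathbb C)$. Then

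$$\mathbb E_p\phi(d_k)=\mathbb E[h\,U^k(\phi\circ e)]+o(1),\qquad h=\int\varrho(\cdot,w)s(\cdot,w)\,dw\in L^1.\tag{14}$$

If $U^k\to0$ weakly, then (14) tends to zero, because the functions $U^k(\phi\circ e)$ are uniformly bounded. In that case $d_k$ converges in law.

Otherwise, a subsequence of $U^k$ converges weakly to an operator $K\ne0$ commuting with $U$. Mixing gives $|\langle Kg,g'\rangle|\le\|g\|_1\|g'\|_1$. So $K$ has a bounded integral kernel and is compact. An eigenspace of $K^*K$ for a positive eigenvalue is finite-dimensional and $U$-invariant. It therefore contains an eigenfunction $g$, with $Ug=\lambda g$ and $|\lambda|=1$.

By ergodicity $|g|$ is constant. Since $g^2\circ\theta=\lambda^2g^2$, mixing forces $\lambda=\pm1$ and $g^2$ to be constant. Normalize $g$ to take the values $\pm1$, and replace $e$ by $ge$. This makes $\sigma\equiv\lambda$. By (14) and mixing, $\mathbb E_p\phi(\lambda^kd_k)\to\mathbb Eh\;\mathbb E\phi(e)$ for odd $\phi$. Hence $\lambda^kd_k$ converges in law. ∎

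### 8.8 Proof of the Corollaries

Take an everywhere positive initial density. For $J=1$ we have $\Phi_k=A(x^*)^k$. Given $x^*$, the vector $w$ has a density, so almost surely it avoids any prescribed finite union of proper subspaces. Diagonalizing $A(x^*)$ in Theorem 4.2 proves Corollary 5.1.

With momentum, the tangential part of the linearized error is $\beta^k$ times a vector of $T_{x^*}$. Its coordinate along $\varphi_j$ solves a second-order recurrence. Almost surely all coefficients in these solutions are nonzero.

For heavy ball, the characteristic polynomial is $z^2-b_jz+\beta$. Its largest root modulus is $\sqrt\beta>\beta$ when $|b_j|\le2\sqrt\beta$. Beyond that, the dominant root is simple and has the sign of $b_j$. Its modulus increases strictly with $|b_j|$ and reaches $1$ at $|b_j|=1+\beta$. Comparing $b_1$ with $-b_m$ proves (a).

If $b<2\sqrt\beta$, the roots are $\sqrt\beta e^{\pm i\vartheta_j}$ with $0<\vartheta_j<\pi$, which gives the expansion in (b). Put $X_k=\beta^{-k/2}(x_k-x^*)$. This sequence is bounded, and the Cesàro means of $(\pm1)^kX_k$ tend to zero. The means of $\|X_k\|^2$ tend to $\sum_jc_j^2/2>0$. If $(\pm1)^kd_k\to d$, the means of $\langle(\pm1)^kX_k,d\rangle$ would eventually be bounded below by a positive constant, a contradiction.

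For Nesterov's method, put $a_j=1-\eta\lambda_j$. The characteristic polynomial is $z^2-(1+\beta)a_jz+\beta a_j$. By the Schur–Cohn criterion, both roots have modulus below $\beta$ exactly when $|a_j|<\beta$ and $(1+\beta)|a_j|<\beta+a_j$. This is the condition in (c). Under it the tangential term dominates, which proves (c). ∎

### 8.9 Technical Theorems

**(T1) Kingman and Oseledets** (see Ruelle, 1979). For a subadditive process as in Lemma 8.1, $g_k/k\to\inf_k\mathbb Eg_k/k$ almost surely.

For products $\Phi_k$ of a bounded stationary ergodic sequence of matrices, $(\Phi_k^\top\Phi_k)^{1/2k}$ converges almost surely. The eigenvalues of the limit are nonrandom, and their logarithms are the Lyapunov exponents. Suppose $\chi>-\infty$, and let $V(\xi)$ be the orthogonal complement of the top eigenspace. Then $\frac1k\log\|\Phi_kw\|\to\chi$ for $w\notin V$, uniformly on the unit sphere of $V^\perp$. For $w\in V$ the limit is at most $\chi'$. If the sequence is two-sided and the inverse matrices exist and are bounded, then $V$ has a measurable equivariant complement.

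**(T2) Strongly irreducible products** (Benoist and Quint, 2014, §3.1; 2016, §§4.3–4.4). Let $h_j$ be i.i.d. in $GL(E)$, with $\log\max\{\|h_1\|,\|h_1^{-1}\|\}$ having an exponential moment. Suppose the semigroup $\Lambda$ generated by their support is strongly irreducible, meaning that it preserves no finite union of proper nonzero subspaces.

1. (i) For each $y\ne0$, almost surely $\inf_j\|h_j\cdots h_1y\|/\|h_j\cdots h_1\|>0$.
2. (ii) There are $r\ge1$ and a strongly irreducible proximal representation $\pi$ of $\Lambda$, a subquotient of $\bigwedge^rE$, such that $\log\|\pi(h)\|-r\log\|h\|$ is bounded on $\Lambda$. Proximal means that scalar multiples of its elements accumulate at an operator of rank one.
3. (iii) If $\Lambda$ is proximal, there are a constant $\kappa$ and a continuous function $\psi$ on projective space such that $\mathbb E[\log\|h_1y\|+\psi(\mathbb Rh_1y)-\psi(\mathbb Ry)]=\kappa$ for every unit vector $y$.

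**(T3) Martingale central limit theorem** (Hall and Heyde, 1980, Chapter 3, with the Cramér–Wold device). For stationary ergodic square-integrable martingale differences $D_j$ in $\mathbb R^d$, the sequence $j^{-1/2}\sum_{i\le j}D_i$ converges in the sense of Rényi to a centered Gaussian vector with covariance $\mathbb ED_1D_1^\top$.

**(T4) Jacobs–de Leeuw–Glicksberg decomposition** (Eisner et al., 2015, Chapter 16). Let $\mathcal P$ be a contraction on a complex Banach space, all of whose orbits are relatively compact in norm. Then the space is the direct sum of $\{\phi:\|\mathcal P^k\phi\|\to0\}$ and the closed span of the eigenvectors with eigenvalues of modulus one.
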